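# Dwell times in event-triggered output feedback stabilization: passivity, entropy and the need for randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which nonlinear plants can be globally stabilized from their output, through a zero-order hold, when transmissions must be at least $T$ units of time apart. We consider plants that are passive with a proper, positive definite storage function, zero-state detectable, and forward complete under constant inputs. No growth bound is imposed on the vector field. If the uncontrolled plant has zero topological entropy, a deterministic event-triggered controller ensures global asymptotic stability for every prescribed $T$. Zero cannot be replaced by any positive bound: there are smooth plants in this class, with arbitrarily small entropy, that no deterministic controller stabilizes globally, however small $T$ is. Random choices remove this obstruction for the whole class and every $T$, with almost sure convergence and a state bound that holds for every outcome. We also treat open-loop unstable plants that are passive outside a compact set. Under similar side conditions, semiglobal exponential stabilizability then implies global almost sure stabilizability for some $T>0$. Finally, an arbitrarily small global shortage of output passivity can exclude every $T>0$.

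## I. Introduction

An event-triggered controller can be implemented only if its transmissions are separated by a minimum amount of time, or *dwell time*. This is hard to reconcile with asymptotic stability when only an output is measured, because the relative threshold of [2] may then produce Zeno solutions [3], [4]. Abdelrahim, Postoyan, Daafouz and Nešić [1] overcame the difficulty by ignoring the triggering condition for $T$ units of time after each transmission. Their method was later extended to perturbed and decentralized systems [6], [7].

In [1], $T$ must be smaller than the maximum allowable sampling period of [5], and the global result requires the growth of the sampling error to be dominated by the decay of a Lyapunov function. These conditions already imply that periodic sampling stabilizes the plant. The events therefore save transmissions, but do not enlarge the class of plants that can be stabilized. This leaves open what really limits the dwell time.

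We study this question for the classical setting of global output feedback design [8]: zero-state detectable passive plants with a proper, positive definite storage function. We assume forward completeness under constant inputs, and we design the control values together with the transmission instants. The results are as follows.

- If the uncontrolled plant has zero topological entropy, a deterministic controller achieves global asymptotic stability with *any* prescribed dwell time (Theorem 1). This includes plants for which periodic sampling fails at every period.
- With arbitrarily small positive entropy, it may happen that *no* deterministic controller with *any* dwell time makes the origin globally attractive (Theorem 2).
- A randomized controller achieves any dwell time whatever the entropy, with almost sure convergence (Theorem 3).
- Suppose passivity and a corresponding detectability condition hold only outside a compact set. Then semiglobal exponential stabilizability implies global almost sure stabilizability with a dwell time independent of the initial state (Theorem 4).
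- If $\rho|y|^2$ is added to the supply rate, for any $\rho>0$, every dwell time may become impossible, even with full knowledge of the state (Theorem 5). This settles the problem for the quadratic supply rates that admit a static stabilizer (Corollary 1).

When the output grows at most linearly with the storage function, the controllers of Theorems 1 and 3 use no model of the passive plant.

Sampled control of passive systems has been studied from several angles. The event-triggered design of [9] uses a threshold on the output error and estimates the resulting inter-event times, whereas we prescribe them. The redesign in [10] uses the state and the model. The scheme of [11] feeds back samples of the integral of the output, and [12] quantifies the loss of passivity caused by sampling. By Theorem 2, no deterministic zero-order-hold output feedback, of these or any other kind, can cover our class with a uniform dwell time. Global results with a positive sampling period are given in [13] for state feedback, and in [14] for plants with a compact absorbing set, which we do not require. An obstruction to uniform dwell times was recently found in [15], for an infinite-dimensional linear plant with a fixed feedback gain. Our counterexamples are five-dimensional and allow any feedback law.

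Several ingredients are borrowed. The rule "wait for $T$, then monitor an event" is that of [1]. Accounting for the supplied energy in a tank comes from haptics and teleoperation [16], [17], and random probing from stochastic approximation [18]. The independence of normal sequences from zero-entropy dynamics goes back to Furstenberg, Weiss and Kamae [19], [20]. Our counterexamples use the adversary argument of sequential prediction [21] and the coding of orbits in [22].

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_m$ for the canonical basis of $\mathbb R^m$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [23].

Let $\varphi(t,x)$ be a forward complete flow and $Z$ a compact set. Let $\mathrm{sp}(Z,\eta,t)$ be the least cardinality of a set $Z'\subset Z$ such that each trajectory from $Z$ stays within distance $\eta$ of some trajectory from $Z'$ on $[0,t]$. The *topological entropy* of the flow is
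$$\sup_{Z,\ \eta>0}\ \limsup_{t\to\infty}\frac1t\log \mathrm{sp}(Z,\eta,t).$$
The next two facts are used only in the proof of Theorem 2.

**(E1)** On a compact forward invariant set, a smooth flow has finite topological entropy, equal to the supremum of the entropies of its ergodic invariant probability measures [24].

**(E2)** Multiply the vector field by a smooth function $\Omega>0$. The compactly supported ergodic measures $\mu$ of the old flow correspond to those of the new flow through $\mu\mapsto\Omega^{-1}\mu/\int\Omega^{-1}d\mu$, and the entropy is divided by $\int\Omega^{-1}d\mu$ (Abramov's formula [25]).

A sequence over a finite alphabet $\mathcal A$ is *normal* if each word of length $N$ occurs in it with asymptotic frequency $(\#\mathcal A)^{-N}$, for every $N$. The concatenation of all words, listed by length and then lexicographically, is normal [26].

We also use the Azuma–Hoeffding inequality [27]: a sum of $J$ martingale differences bounded by $C$ exceeds $z>0$ with probability at most $\exp(-z^2/(2JC^2))$.

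## III. Problem statement

The plant is
$$\dot x=f(x,\hat u),\qquad y=h(x),\tag{1}$$
where $x\in\mathbb R^{n_x}$, $y\in\mathbb R^{n_y}$, and $\hat u\in\mathbb R^m$ is the value held by the actuator. The maps $f$ and $h$ are locally Lipschitz, with $f(0,0)=0$ and $h(0)=0$. Solutions with $\hat u\equiv0$ are called *free* and denoted by $\varphi(t,x)$. The entropy of the plant is that of $\varphi$.

An input has *dwell time* $T>0$ if it is constant on intervals $[t_i,t_{i+1})$ that cover $[0,\infty)$, with $t_0=0$ and $t_{i+1}-t_i\ge T$.

A *deterministic controller with dwell time $T$* is any map from continuous signals $y$ to such inputs for which $\hat u|_{[0,t]}$ depends only on $y|_{[0,t]}$, for every $t$. It may monitor $y$ continuously, have unlimited memory, and be designed with exact knowledge of the plant. The closed-loop solution is unique and is constructed one holding interval at a time. Periodic controllers and the controllers of [1], started with a transmission from a fixed internal state, are of this type.

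A *randomized controller with dwell time $T$* is a family of such maps, indexed by a random seed that is independent of $x(0)$.

Our objective is to stabilize the origin of (1) globally with a dwell time that does not depend on $x(0)$.

## IV. Main results

We state the assumption on the plant, describe the controller, and then give the three main theorems.

**Assumption 1.** We have $n_y=m$, and the following holds.

(i) There exist $\nu\ge0$ and a continuously differentiable, positive definite, radially unbounded function $V$ such that, for all $x$ and $u$,
$$\langle\nabla V(x),f(x,u)\rangle\le u^Th(x)+\nu|u|^2.\tag{2}$$

(ii) Every free solution with $y\equiv0$ converges to the origin.

(iii) For every constant input with $|u|\le1$, all solutions exist on $[0,\infty)$. □

Passivity is the case $\nu=0$. Item (iii) follows from (i) whenever, for some $c_h>0$,
$$|h(x)|\le c_h(1+V(x))\qquad\text{for all }x.\tag{3}$$

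Fix any $T>0$. The controller uses a nonincreasing sequence of gains $\kappa_n\in(0,1]$ and a *seed* $\omega=(\omega_k)_{k\ge0}$ with letters
$$\omega_k=(v_k,\delta_k)\in\mathcal A:=\{\pm e_1,\dots,\pm e_m\}\times\{3T,\pi T\}.$$
Its internal variables are a tank level $w_k\in(0,1]$ and a counter $n_k$. It applies $\hat u=0$ until the possibly infinite time $s_0$, where
$$s_0:=\inf\{t\ge T:\ t|y(t)|\ge T\},\qquad w_0:=T/s_0,\qquad n_0:=0.\tag{4}$$

It then runs in cycles. Cycle $k$ lasts from $s_k$ to $s_{k+1}:=s_k+\delta_k$, and
$$\begin{aligned}&\hat u=a_kv_k\ \text{ on }[s_k,r_k),\qquad \hat u=0\ \text{ on }[r_k,s_{k+1}),\qquad a_k:=\kappa_{n_k}w_k^2,\\ &r_k:=\min\big\{s_k+2T,\ \inf\{t\ge s_k+T:\ v_k^Ty(t)\ge0\}\big\}.\end{aligned}\tag{5}$$
The tank is charged for the supplied energy and for a small leak:
$$\begin{aligned}D_k&:=\int_{s_k}^{r_k}\big(\hat u^Ty+\nu|\hat u|^2\big)dt+a_kw_k,\\ (w_{k+1},n_{k+1})&:=\begin{cases}(\min\{1,w_k-D_k\},\ n_k)&\text{if }D_k\le w_k/2,\\ (w_k,\ n_k+1)&\text{otherwise.}\end{cases}\end{aligned}\tag{6}$$
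We call the cycle *regular* in the first case and an *overdraft* in the second. By construction, the controller has dwell time $T$ and $|\hat u|\le\kappa_0$.

The direction $v_k$ ignores the output. Hence the energy supplied during the compulsory wait averages to zero at first order in $a_k$. After the wait, the input is kept only while it extracts energy, which yields a first-order gain. The damping thus comes from the event $r_k$. The irrational ratio between the two cycle lengths prevents aliasing.

To specify the gains, let $H(R):=\max\{|h(x)|:V(x)\le R\}$. Let $G(R)$ be the largest value of $V$ reached within time $2T$ from $\{V\le R\}$ under constant inputs with $|u|\le1$. It is finite by item (iii) and compactness. Put
$$B(R):=1+2T\big(\nu+H(G(R))\big),\qquad\Gamma(R):=G(R)+1.$$
The gains are *admissible* if one of the following holds:

- **(A)** condition (3) is satisfied and $\sum_n\kappa_n<\infty$;
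- **(B)** $\kappa_nB(\Gamma^n(n))\le1/2$ for all large $n$, where $\Gamma^n$ is the $n$-th iterate of $\Gamma$.

Admissible gains always exist, by (B). Under (3) we may take $\kappa_n=2^{-n}$, and the design then requires only $m$, $T$ and $\nu$.

**Theorem 1.** *Suppose that Assumption 1 holds and that the plant has zero entropy. Take any $T>0$, admissible gains and a normal seed. Then there exists $\beta\in\mathcal{KL}$ such that every solution of (1), (4)–(6) exists on $[0,\infty)$ and satisfies*
$$|x(t)|\le\beta(|x(0)|,t)\qquad\text{for all }t\ge0.\qquad\square$$

Under Assumption 1, the entropy is zero for all linear plants, since $e^{At}$ is bounded, and for all planar plants, by [28]. The next theorem shows that a small entropy is not enough.

**Theorem 2.** *For every $\mathcal E>0$ there is a $C^\infty$ control-affine plant on $\mathbb R^5$, with scalar input and output, such that:*

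(a) *Assumption 1 and (3) hold with $V(x)=|x|^2/2$ and $\nu=0$, and the entropy is at most $\mathcal E$;*

(b) *the continuous feedback $u=-y$ makes the origin globally asymptotically and locally exponentially stable;*

(c) *for every $T>0$ and every deterministic controller with dwell time $T$, some closed-loop solution satisfies $\inf_{t\ge0}|x(t)|>0$.* □

The obstruction disappears when the seed is drawn at random.

**Theorem 3.** *Suppose that Assumption 1 holds. Take any $T>0$ and admissible gains. Then there exists $\alpha\in\mathcal K_\infty$ such that, for every seed, the solutions of (1), (4)–(6) exist on $[0,\infty)$ and satisfy*
$$|x(t)|\le\alpha(|x(0)|).\tag{7}$$
*If the letters $\omega_k$ are independent and uniformly distributed, then for all $R,\varepsilon>0$ there exist $C,c>0$ such that*
$$\mathbb P\Big(\sup_{t'\ge t}|x(t')|>\varepsilon\Big)\le Ce^{-ct}\qquad\text{for all }t\ge0\text{ and }|x(0)|\le R.\tag{8}$$
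*In particular, $x(t)\to0$ almost surely from every initial state.* □

Randomness is therefore needed only for convergence. On the plant of Theorem 2, every seed fails from some initial state, while from each initial state almost every seed succeeds.

**Example 1.** Consider the Duffing oscillator $\dot x_1=x_2$, $\dot x_2=-x_1-x_1^3+u$, $y=x_2$. Assumption 1 and (3) hold with $V=x_1^2/2+x_1^4/4+x_2^2/2$. Theorem 1 thus gives global asymptotic stability with any dwell time.

Now take any controller that reads $y$ only at the multiples of some period $T_s$, and returns zero as long as all samples are zero. The period of the free oscillations depends continuously on their amplitude and tends to zero at infinity. Some free orbit therefore has period $T_s/j$ for an integer $j$. If we start on it with $x_2=0$, all samples vanish and the oscillation persists.

Hence periodic sampling fails for every $T_s$. By [5], no choice of controller then satisfies the global version of Assumption 1 of [1]. □

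## V. Open-loop unstable plants

We now allow the plant to generate energy in a bounded region, and to have additional measurements.

**Assumption 2.** The output is $y=(y_1,y_2)$, where $y_1\in\mathbb R^m$ and $y_2$ may be absent, and the following holds.

(i) There exist $V$ and $\nu$ as in Assumption 1, and $R_0>0$, such that (2) holds with $y_1$ in place of $h(x)$ whenever $V(x)\ge R_0$. No free solution with $y_1\equiv0$ remains in $\{V\ge R_0\}$.

(ii) For every constant input, all solutions exist on $[0,\infty)$.

(iii) For every $R>0$ there exist $M,\lambda>0$ and a deterministic controller, with a dwell time that may depend on $R$, such that $|x(t)|+|\hat u(t)|\le Me^{-\lambda t}|x(0)|$ whenever $V(x(0))\le R$. □

Item (iii) is what fast periodic emulation provides when a smooth output feedback makes the origin globally asymptotically and locally exponentially stable. On each compact set, such a loop has a Lyapunov function with quadratic bounds, to which the analysis of [5] applies. The resulting period may tend to zero as $R$ grows. The next theorem removes this dependence.

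**Theorem 4.** *Under Assumption 2, there exist $T>0$ and a randomized controller with dwell time $T$ such that the origin is locally exponentially stable for every seed, and $x(t)\to0$ almost surely from every initial state.* □

The plant of Theorem 2 satisfies Assumption 2, so randomization is necessary here too.

**Example 2.** Consider $\dot x_1=x_2$, $\dot x_2=x_1-x_1^3+u$, with $y_1=x_2$ and $y_2=x_1$. The origin is a saddle, and the free flow has no compact absorbing set. Take $V$ equal to the mechanical energy outside a compact set. The only free solutions with $y_1\equiv0$ are the three equilibria, so item (i) holds for large $R_0$. Solutions under constant inputs are bounded, and emulating $u=-2x_1-x_2$ gives item (iii). Theorem 4 therefore applies. □

## VI. Quadratic supply rates

In continuous time, an extra term $\rho|y|^2$ in (2) is harmless for a passive plant, since a larger feedback gain compensates for it. This is no longer true under a dwell time.

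**Theorem 5.** *For every $\rho>0$ there is a $C^\infty$ control-affine plant on $\mathbb R^5$, with scalar input and output, such that:*

(a) *$V(x)=|x|^2/2$ satisfies $\dot V\le uy+\rho y^2$, item (ii) of Assumption 1 holds, and solutions under constant inputs exist on $[0,\infty)$;*

(b) *the continuous feedback $u=-(1+\rho)y$ makes the origin globally asymptotically and locally exponentially stable;*

(c) *for every $T>0$ there is an initial state from which $|x(t)|\to\infty$ under every input with dwell time $T$.* □

More generally, consider a supply rate
$$s(u,y)=y^TQ_1y+y^TQ_2u+u^TQ_3u,$$
with $Q_1$ symmetric and $Q_3$ positive semidefinite. Suppose that some matrix $K$ satisfies $s(Ky,y)<0$ for all $y\ne0$. Let $\mathcal P_s$ be the class of plants that satisfy items (i)–(iii) of Assumption 1 with $s(u,h(x))$ as the right-hand side of (2). By LaSalle's principle, $u=Ky$ globally stabilizes all of them.

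**Corollary 1.** *The following statements are equivalent.*

(a) *$Q_1$ is negative semidefinite.*

(b) *For every plant in $\mathcal P_s$ and every $T>0$, a randomized controller with dwell time $T$ achieves (7) and (8).*

(c) *For every plant in $\mathcal P_s$, a randomized controller with some dwell time achieves almost sure convergence to the origin from every initial state.* □

## VII. Conclusion

Under Assumption 1, there is no upper limit on the dwell time. Zero entropy allows a deterministic design, arbitrarily small positive entropy can forbid one, and randomization always suffices. Instability confined to a compact set still allows a uniform dwell time under Assumption 2, whereas a global shortage of output passivity may not.

These thresholds are sharp for classes of plants. We do not claim that every plant with positive entropy needs randomization. The convergence estimates rely on compactness and are not explicit, and measurement noise and delays are not treated.

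## Appendix

Put $x_k:=x(s_k)$ and $U_k:=V(x_k)+w_k$. Lemma 1 and Proposition 1 concern the cycles (5)–(6), started from any state with $w_0\in(0,1]$ and $n_0=0$. Both assume admissible gains and items (i) and (iii) of Assumption 1.

**Lemma 1.** *For every $R$ there exist $\bar U$ and $\bar n$ such that $U_0\le R$ implies $U_k\le\bar U$ and $n_k\le\bar n$, for all $k$ and all seeds. Moreover, if $U_k\le\varepsilon_0:=1/(2B(1))$, then $V(x(t))\le U_k$ for all $t\ge s_k$.* □

**Proof.** During cycle $k$ we have $V\le G(U_k)$. Hence
$$|D_k|\le\int_{s_k}^{r_k}\big(|\hat u^Ty|+\nu|\hat u|^2\big)dt+a_kw_k\le a_kB(U_k).\tag{9}$$
The cycle is thus regular whenever $\kappa_{n_k}w_kB(U_k)\le1/2$. For a regular cycle, (2) and (6) give
$$U_{k+1}\le U_k-\kappa_{n_k}w_k^3.\tag{10}$$

In case (A), $\dot V\le a_k(c_h+\nu)(1+V)$ on $[s_k,r_k]$. An overdraft therefore multiplies $1+U_k$ by at most $\exp(2T(c_h+\nu)\kappa_{n_k})$. Each value of the counter sees at most one overdraft and the gains are summable, which gives $\bar U$. The counter cannot pass the first $n$ with $\kappa_nB(\bar U)\le1/2$.

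In case (B), an overdraft gives $U_{k+1}\le\Gamma(U_k)$, so $U_k\le\Gamma^{n_k}(R)$. Choose $\bar n\ge R$ satisfying the inequality in (B). Every cycle with $n_k=\bar n$ is regular, and we can take $\bar U=\Gamma^{\bar n}(R)$.

If $U_k\le\varepsilon_0$, the right-hand side of (9) is at most $w_k/2$. The cycle is then regular, $V\le U_k$ throughout it, and $U_{k+1}\le U_k$. The last claim follows by induction. □

**Proposition 1.** *Let $R,\varepsilon,\underline w>0$. Suppose that no free solution that remains in $\{V\ge\varepsilon/2\}$ has an output tending to zero. Let $J^*:=\inf\{k:U_k\le\varepsilon\}$. The following holds uniformly over $U_0\le R$ and $w_0\ge\underline w$.*

(a) *For independent uniform letters, $\mathbb P(J^*>J)\le Ce^{-cJ}$ for some $C,c>0$.*

(b) *For a fixed normal seed and a plant with zero entropy, $J^*$ is bounded.* □

**Proof.** By Lemma 1, the state stays in the compact set $\mathcal X:=\{V\le G(\bar U)\}$, which is forward invariant for the free flow. The letter $C$ denotes constants that do not depend on the initial condition, on $k$ or on $J$.

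*Step 1: the inputs are small on average.* There are at most $\bar n$ overdrafts, and each raises $U_k$ by at most $\bar U$. Summing (10) and using Hölder's inequality gives
$$\sum_{k\ge0}w_k^3\le C,\qquad\sum_{k<J}w_k\le CJ^{2/3}.\tag{11}$$
Since $|\hat u|\le w_k$ in cycle $k$, Gronwall's inequality gives, for each fixed $L$,
$$|x(s_k+t)-\varphi(t,x_k)|\le C_L\sum_{i<L}w_{k+i},\qquad0\le t\le s_{k+L}-s_k.\tag{12}$$

*Step 2: an inequality valid for every seed.* Choose $M>0$ such that $|h|\le MT$ on $\mathcal X$, and such that $y$ is $M$-Lipschitz in time along all solutions in $\mathcal X$ with $|\hat u|\le1$. Write $z_-:=\max\{-z,0\}$ and define
$$\ell(x,v):=\int_0^Tv^Th(\varphi(t,x))\,dt-\frac1{2M}\Big(\big(v^Th(\varphi(T,x))\big)_-\Big)^2.$$
This function is bounded and Lipschitz in $x$ on $\mathcal X$. Put $\ell_k:=\ell(x_k,v_k)$.

Let $b:=(v_k^Ty(s_k+T))_-$. For $0\le t<b/M$ we have $v_k^Ty(s_k+T+t)\le-b+Mt<0$. As $b/M\le T$, it follows that $r_k\ge s_k+T+b/M$. Moreover, $v_k^Ty<0$ on $[s_k+T,r_k)$. The integral of $v_k^Ty$ over this interval is thus at most $-b^2/(2M)$. With (12), we obtain
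$$D_k\le a_k(\ell_k+Cw_k).$$

Let $P_k:=1/(\kappa_{n_k}w_k)$ and $\bar B:=B(\bar U)\ge1$. If $w_k\le1/(2\bar B)$, then $|D_k|\le w_k/2$ by (9). The cycle is regular, $w_{k+1}=w_k-D_k$, and
$$P_{k+1}-P_k=\frac{D_k/a_k}{1-D_k/w_k}\le\frac{D_k}{a_k}+\frac{2D_k^2}{a_kw_k}\le\ell_k+Cw_k.$$
If $w_k>1/(2\bar B)$, then $w_{k+1}\ge w_k/2$ gives $P_{k+1}\le4\bar B/\kappa_{\bar n}$. The bound $P_{k+1}-P_k\le\ell_k+Cw_k$ then holds after increasing $C$. Since $P_J>0$ and $P_0\le1/(\kappa_0\underline w)$, summation and (11) give $\sum_{k<J}\ell_k\ge-CJ^{2/3}$.

For a word $p=((v_j,\delta_j))_{j<N}\in\mathcal A^N$, define
$$F_N(x,p):=\sum_{j<N}\ell\big(\varphi(\delta_0+\dots+\delta_{j-1},x),v_j\big).$$
Let $\omega_k^N:=(\omega_k,\dots,\omega_{k+N-1})$. By (12), $F_N(x_k,\omega_k^N)$ differs from $\sum_{j<N}\ell_{k+j}$ by at most $C_N\sum_{i<N}w_{k+i}$. Also, $\sum_{k<J}\sum_{j<N}\ell_{k+j}$ differs from $N\sum_{k<J}\ell_k$ by at most $C_N$. Hence, for all $N,J\ge1$,
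$$\sum_{k<J}F_N(x_k,\omega_k^N)\ge-C_NJ^{2/3}.\tag{13}$$
We shall show that, for a suitable $N$, this sum decreases linearly as long as $J<J^*$.

*Step 3: localization.* The set
$$Z:=\{x\in\mathcal X:\ V(\varphi(t,x))\ge\varepsilon/2\ \text{ for all }t\ge0\}$$
is compact and forward invariant. We claim that, for each set $O\supset Z$ open in $\mathcal X$,
$$\#\{k<J:\ x_k\notin O\}\le C_O\qquad\text{whenever }J<J^*.\tag{14}$$

By compactness, there is an integer $L$ such that $V(\varphi(t,x))<\varepsilon/2$ for all $x\in\mathcal X\setminus O$ and $t\ge3TL$. If $x_k\notin O$ and $k+L\le J$, then (12) gives
$$\varepsilon<U_{k+L}\le\varepsilon/2+C\sum_{i\le L}w_{k+i}.$$
By (11), this can hold for only a bounded number of indices $k$, which proves (14). If $Z$ is empty, the choice $O=\emptyset$ bounds $J^*$. We may therefore assume $Z\ne\emptyset$.

*Step 4: the mean is negative on $Z$.* Let $\bar F_N(x)$ be the mean of $F_N(x,\cdot)$ over $\mathcal A^N$. Averaging first over the directions gives
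$$\bar F_N(x)=-\frac1{4mM}\sum_{j<N}\mathbb E\,\big|h(\varphi(T+\delta_0+\dots+\delta_{j-1},x))\big|^2.$$
Suppose that $\bar F_N(x)=0$ for all $N$. Then the free output from $x$ vanishes at all times $(1+3i+\pi j)T$ with integers $i,j\ge0$. The multiples of $\pi$ are dense modulo $3$, so the gaps between these times tend to zero. Being Lipschitz, the output tends to zero, and the hypothesis gives $x\notin Z$.

The increasing open sets $\{\bar F_N<0\}$ thus cover $Z$. We can therefore fix $N$ and $c_1>0$ such that
$$\bar F_N\le-c_1\quad\text{on }Z.\tag{15}$$

*Step 5: proof of (a).* Apply (14) to $O=\{\bar F_N<-c_1/2\}$. On the event $\{J^*>J\}$ we get $\sum_{k<J}\bar F_N(x_k)\le-c_1J/2+C$. By (13), for $J$ larger than a constant, this event implies
$$\sum_{k<J}\big(F_N(x_k,\omega_k^N)-\bar F_N(x_k)\big)\ge c_1J/4.$$
The state $x_k$ depends on the seed only through $\omega_0,\dots,\omega_{k-1}$. The terms with $k$ in a fixed residue class modulo $N$ are therefore bounded martingale differences. One of these $N$ sums must be at least $c_1J/(4N)$. The Azuma–Hoeffding inequality gives (a).

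*Step 6: proof of (b).* Let $p$ be uniform on $\mathcal A^{lN}$ and fix $x\in Z$. Then $F_{lN}(x,p)$ is a sum of $l$ bounded blocks. By (15) and the invariance of $Z$, each block has conditional mean at most $-c_1$, given the preceding letters. Hence
$$\mathbb P\big(F_{lN}(x,p)>-c_1l/2\big)\le e^{-c_2l},$$
with $c_2>0$ independent of $x$ and $l$.

Choose $\eta>0$ such that $|\ell(x,v)-\ell(x',v)|\le c_1/(4N)$ whenever $x,x'\in\mathcal X$ and $|x-x'|\le\eta$. Put $F_l^*(p):=\max_{x\in Z}F_{lN}(x,p)$. A union bound over a spanning set gives
$$\mathbb P\big(F_l^*(p)>-c_1l/4\big)\le\mathrm{sp}(Z,\eta,4TNl)\,e^{-c_2l}.$$
The right-hand side tends to zero as $l\to\infty$, because the entropy is zero. Since $F_l^*\le Cl$, we can fix $l$ such that $\mathbb EF_l^*\le-1$.

Now use (13) with words of length $lN$, and (14) with
$$O=\{x\in\mathcal X:\ F_{lN}(x,p)<F_l^*(p)+1/2\ \text{ for all }p\}.$$
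For $1\le J<J^*$, we obtain
$$-CJ^{2/3}\le\sum_{k<J}F_l^*(\omega_k^{lN})+J/2+C.$$
The right-hand side does not involve the state. By normality, it is at most $-J/2+o(J)$. This bounds $J^*$. □

**Proof of Theorems 1 and 3.** The solution is free before $s_0$, and $w_0\le|y(s_0)|$. Hence, if $s_0$ is finite,
$$U_0\le V(x(0))+H(V(x(0))).$$
By Lemma 1, solutions are complete. The supremum of $|x(t)|$ over all times, all seeds and $|x(0)|\le R$ is finite, and it tends to zero with $R$. This gives (7).

A free solution with $y\to0$ converges to the origin. Indeed, its limit set is compact and invariant, and $h$ vanishes on it. By item (ii) of Assumption 1, this set contains the origin, and $V$ is nonincreasing. The hypothesis of Proposition 1 thus holds for every $\varepsilon>0$.

Fix $R>0$ and $\varepsilon\in(0,\varepsilon_0]$. The compact sets
$$\{x:\ |x|\le R,\ \ V(\varphi(\tau,x))\ge\varepsilon/2,\ \ t|h(\varphi(t,x))|\le T\text{ on }[T,\tau]\}$$
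decrease with $\tau$, and their intersection is empty by the previous paragraph. Fix $\tau\ge2T/\varepsilon$ for which the set is empty, and let $|x(0)|\le R$.

- If $s_0>\tau$, then $V(x(\tau))<\varepsilon/2$. Either $s_0=\infty$, or $w_0\le\varepsilon/2$ and $U_0\le\varepsilon$. In both cases $V(x(t))\le\varepsilon$ for all $t\ge\tau$.
- If $s_0\le\tau$, then $w_0\ge T/\tau$, so Proposition 1 applies. By Lemma 1, $V(x(t))\le\varepsilon$ for all $t\ge\tau+4TJ^*$.

Part (a) of Proposition 1 now gives (8). Part (b) gives convergence that is uniform on bounded sets of initial states. Together with (7), this yields the $\mathcal{KL}$ bound by the standard construction [23, Lemma 4.5]. □

**The plants of Theorems 2 and 5.** Let $x=(\zeta,\xi,q)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, with $\xi=(\xi_0,\xi_1)$. Put $X:=(\xi,q)$ and $V:=|x|^2/2$. For $\zeta\ne0$, define the phase $\theta$ modulo $3$ by
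$$\zeta=|\zeta|\big(\cos(2\pi\theta/3),\ \sin(2\pi\theta/3)\big).$$
The variable $\zeta$ is a clock and an energy reservoir, while $\xi$ stores a hidden sequence of symbols. Choose smooth functions as follows.

- $b_0\ge0$ is $3$-periodic, is supported in $(0,1)$ modulo $3$, and has integral $1$ over a period. We set $b_1(\theta):=b_0(\theta-1)$.
- $\chi:\mathbb R\to[-1,1]$ equals $-1$ on $(-\infty,-2/3]$, $0$ on $[-1/3,1/3]$, and $1$ on $[2/3,\infty)$.
- $\psi:\mathbb R^5\to[0,1]$ vanishes for $|\zeta|\le1$, and equals $1$ exactly on the closed set
$$\mathcal N:=\{|\zeta|\ge2\}\cap\{|\xi_0|\ge2/3\ \text{ or }\ \theta\notin(0,1)\}.$$
- $\Omega_0(\theta,V)$ satisfies $0<\Omega_0\le\sqrt{1+2V}$, with equality for $\theta\in[0,2]$. We set $\Omega:=\psi\Omega_0+1-\psi$.

Define
$$\begin{aligned}W&:=(b_0+b_0')\chi(\xi_0)+(b_1+b_1')\chi(\xi_1),\\ \Phi&:=\big(8b_1(\theta)(\xi_1-\chi(\xi_1)),\ \ 8b_0(\theta)(\xi_0-\chi(\xi_0)),\ \ W-q\big).\end{aligned}$$
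For $\rho\ge0$, and with $\zeta^\perp:=(-\zeta_2,\zeta_1)$, the plant is
$$\begin{aligned}\dot\zeta&=\Omega\Big[\tfrac{2\pi}3\zeta^\perp+\psi\,(\rho q^2-X^T\Phi)\frac{\zeta}{|\zeta|^2}-(1-\psi)\zeta\Big],\\ \dot X&=\Omega\big[\psi\Phi-(1-\psi)X+(0,0,u)\big],\qquad y=\Omega q.\end{aligned}\tag{16}$$
It is smooth, because every term that involves $\theta$ or $1/|\zeta|$ is multiplied by $\psi$.

*Basic properties.* We have $|y|\le1+2V$ and
$$\dot V=uy+\rho\psi\Omega q^2-\Omega(1-\psi)|x|^2.\tag{17}$$
Since $\dot q=\Omega(-q+\psi W+u)$ and $W$ is bounded, $q$ stays bounded under a constant input. Then $\dot V\le C\sqrt{1+2V}$, so solutions are complete.

Suppose that $u\equiv0$ and $y\equiv0$. By (17) and LaSalle's principle, the limit set lies in $(\mathcal N\cup\{0\})\cap\{q=0\}$. A nonzero solution in this set passes through the phases $\theta\in(0,1)$. There $W=\pm(b_0+b_0')$ is not identically zero, which contradicts $q\equiv0$. Item (ii) of Assumption 1 therefore holds.

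If $\rho=0$ or $\Omega\ge1$, then (17) gives $\dot V\le uy+\rho y^2$. The feedback $u=-(1+\rho)y$ is then globally asymptotically stabilizing, by LaSalle's principle. For $|x|<1$, the closed loop is linear and exponentially stable.

*Coding.* Let $\sigma_j\in\{-1,0,1\}$, $j\ge0$, be any sequence with $\sigma_j\ne0$ for even $j$. Consider the equations
$$\gamma_j=\sigma_j+(\gamma_{j+1}-\gamma_{j-1})/8,\qquad j\ge0,\qquad\gamma_{-1}:=0.$$
Their right-hand side is a contraction of the ball $\sup_j|\gamma_j|\le4/3$ into itself. The fixed point satisfies $|\gamma_j-\sigma_j|\le1/3$, so $\chi(\gamma_j)=\sigma_j$.

We have $\dot\theta=\Omega$. Regard $\theta$ as a real variable starting from $0$, and let primes denote derivatives with respect to it. Put $I_{2l}:=[3l,3l+1]$ and $I_{2l+1}:=[3l+1,3l+2]$.

Start from $\xi=(\gamma_0,0)$ and use the equations with $\psi=1$. On $I_j$, one coordinate of $\xi$ is constant and equal to $\gamma_j$, namely $\xi_0$ for even $j$ and $\xi_1$ for odd $j$. The other moves monotonically from $\gamma_{j-1}$ to $\gamma_{j-1}+8(\gamma_j-\sigma_j)=\gamma_{j+1}$. Consequently $W=z+z'$, where
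$$z:=\sigma_{2l}b_0\ \text{ on }I_{2l},\qquad z:=\sigma_{2l+1}b_1\ \text{ on }I_{2l+1},\qquad z:=0\ \text{ elsewhere}.$$

With $S:=(|\zeta|^2+|\xi|^2)/2$, we obtain the reduced system
$$\begin{aligned}q'&=-q+z+z'+u,&S'&=(1+\rho)q^2-q(z+z'),\\ \dot\theta&=\Omega_0(\theta,S+q^2/2),&y&=\dot\theta\,q.\end{aligned}\tag{18}$$
Conversely, every solution of (18) with $S\ge4$ lifts to a solution of (16) in $\mathcal N$ with the same input and output. It suffices to take $\xi(\theta)$ as above and $|\zeta|^2=2S-|\xi|^2$, which is at least $4$ since $|\xi|^2\le32/9$.

There is a constant $C_0$, independent of the input and of the symbols, such that $S'\ge-C_0$. Furthermore, $p:=q-z$ satisfies $p'=-p+u$, and direct substitution gives
$$S'=p^2+uz-\big(pz+z^2/2\big)'+\rho(p+z)^2.\tag{19}$$

**Proof of Theorem 2.** Take $\rho=0$. We first choose $\Omega_0$. Let $\mathcal E_1(R)$ be the entropy on $\{V\le R\}$ of the free flow of (16) with $\Omega$ replaced by $1$. It is nondecreasing, and finite by (E1). We can therefore require
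$$\Omega_0(\theta,R)\le\frac{\mathcal E}{9(1+\mathcal E_1(R))}\qquad\text{for }\theta\in[7/3,8/3].$$

Let $\mu$ be a compactly supported ergodic measure of that flow, other than the point mass at the origin. By (17), it is carried by $\mathcal N\cap\{V=R\}$ for some $R$. Its phase is uniformly distributed, so $\int\Omega^{-1}d\mu\ge(1+\mathcal E_1(R))/\mathcal E$. By (E1) and (E2), the plant (16) has entropy at most $\mathcal E$. With the basic properties above, this proves (a) and (b).

Now fix a deterministic controller with dwell time $T$. Connect it to (18), started from $\theta=0$, $q=0$ and $S=S_0$, where
$$S_0-3C_0\ge\max\{4,\ 8/T^2\}.$$
The output up to the beginning of $I_j$ depends only on $\sigma_0,\dots,\sigma_{j-1}$. So does the input up to and including that instant. We may thus choose the symbols recursively, with the convention $\operatorname{sign}0=1$:

- $\sigma_{2l}$ is the sign of the input at phase $3l$;
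- $\sigma_{2l+1}$ is the sign of the input at phase $3l+1$ if the input has jumped at a phase in $(3l,3l+1]$, and is $0$ otherwise.

If some interval $I_j$ is never reached, the remaining symbols are set to $1$.

Suppose that $S\ge S_0$ at phase $3l$. Then $S\ge S_0-3C_0$ up to phase $3l+3$. In particular, $\dot\theta\ge4/T$ on $[3l,3l+2]$, so the input jumps at most once on this interval. There are two cases.

- The input does not jump in $(3l,3l+1]$. Then $uz\ge0$ on $I_{2l}$, and $z=0$ on $I_{2l+1}$.
- It jumps there to a value $u^+$. Then the integral of $uz$ is at least $-|u^+|$ over $I_{2l}$, and equals $|u^+|$ over $I_{2l+1}$.

In both cases $\int_{3l}^{3l+3}uz\,d\theta\ge0$. Since $z$ vanishes at both ends, (19) gives $S\ge S_0$ at phase $3l+3$, if that phase is reached.

By induction, $S\ge S_0-3C_0\ge4$ at all times. For the sequence of symbols just constructed, the solution lifts to a closed-loop solution of (16) with $|x(t)|^2\ge8$ for all $t$. □

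**Proof of Theorem 4.** We first show that a bounded solution with $y\to0$ and $\hat u\to0$ converges to the origin. Its limit set $\Lambda$ is compact, $h$ vanishes on it, and $\varphi(t,\Lambda)=\Lambda$. Take the controller of item (iii) for a sublevel set containing $\Lambda$. It maps $y\equiv0$ to $\hat u\equiv0$, as the case $x(0)=0$ shows. The free solutions in $\Lambda$ are thus closed-loop solutions. Hence $\max_\Lambda|x|\le Me^{-\lambda t}\max_\Lambda|x|$ for all $t$, and $\Lambda=\{0\}$.

Define $G$ with $T=1$, which gives an upper bound for every $T\le1$, and put $R:=G(2R_0+2)+1$. Let $\mathcal C$ be the controller of item (iii) for this $R$. We may assume that its dwell time $T$ is at most $1$. Note that free solutions cannot leave a sublevel set of $V$ of level at least $R_0$.

*Reaching $\{V\le R\}$.* Take a smooth function $\vartheta$ with values in $[0,1]$, equal to $0$ on $[0,R_0]$ and to $1$ on $[R_0+1,\infty)$. Consider the auxiliary plant with vector field $\vartheta(V)f$ and output $\vartheta(V)y_1$. It satisfies items (i) and (iii) of Assumption 1. It also satisfies the hypothesis of Proposition 1 with $\varepsilon=2R_0+2$, since otherwise a limit set would contradict item (i) of Assumption 2.

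Choose gains that are admissible for the auxiliary plant and satisfy $\kappa_0B(R)\le1/2$. Run (5)–(6) on the true plant with the output $y_1$, with $w_0=1$ and with independent uniform letters.

The inequality $U_k\le R$ is preserved. Indeed, such a cycle is regular by (9). If $V\ge R_0$ throughout it, then (10) holds. Otherwise $U_{k+1}\le G(R_0)+1\le R$.

The true and auxiliary loops coincide until $V\le R_0+1$. So if $J^*\le J$ for the auxiliary loop, the true loop satisfies $V\le2R_0+2$ at some time in $[s_0,s_J]$. Then $U_j\le R$ for some $j\le J$, and hence $U_J\le R$. By Proposition 1(a), for every $R'$ there is an integer $J(R')$ such that
$$V(x(s_0))\le R'\quad\Longrightarrow\quad\mathbb P\big(V(x(s_{J(R')}))\le R\big)\ge1/2.\tag{20}$$

*The controller.* Choose $M'$ such that $|y(t)|+|\hat u(t)|<M'e^{-\lambda t}$ under $\mathcal C$, whenever $V(x(0))\le R$. A *trial* restarts $\mathcal C$ and its clock. It *fails* at the first instant at which the output and the proposed input violate this inequality.

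The controller begins with a trial. At the $l$-th failure, it discards the proposed input, holds the previous one (initially $0$) for $T$ more units of time, and then applies $0$ for $T$ units. It next runs $J_l$ cycles as above, with fresh letters, and starts a new trial. This controller has dwell time $T$. The first trial never fails if $V(x(0))\le R$, which gives local exponential stability.

Until a trial fails, the integral of $|\hat u^Ty_1|+\nu|\hat u|^2$ is bounded by a fixed constant. Hence $V$ exceeds the larger of $R_0$ and its value at the start of the trial by at most that constant. The input held after a failure has norm at most $M'$. By item (ii), the value of $V$ at the start of the $l$-th run of cycles is therefore at most $\Theta_l(V(x(0)))$. Here $\Theta_l$ is a finite nondecreasing function, determined once $J_1,\dots,J_{l-1}$ are chosen. Define recursively $J_l:=J(\Theta_l(l))$.

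For $l\ge V(x(0))$, (20) shows that, conditionally on the history up to the $l$-th failure, the next trial never fails with probability at least $1/2$. Almost surely, some trial thus never fails. Then $x$ is bounded, $y\to0$ and $\hat u\to0$, and so $x\to0$. □

**Proof of Theorem 5.** Use (16) with $\Omega_0=\sqrt{1+2V}$. Then $\Omega\ge1$, and (a) and (b) were shown above.

For (c), take $\sigma_j=(-1)^j$. Then $z$ is periodic with zero mean, so $z$ and its primitive are bounded. Put $\mu:=\frac\rho3\int_0^3z^2d\theta>0$.

Consider a phase interval $[\theta_0,\theta_0+L]$ with $L\ge1$, on which the input is constant. There $p=u+de^{-(\theta-\theta_0)}$ for some $d$. The functions $1$ and $e^{-\theta}$ are linearly independent on $[0,1]$, so $\int p^2\ge c(u^2+d^2)$ with an absolute constant $c>0$. The integrals of $uz$ and $pz$, and the boundary values of $pz$, are bounded in absolute value by $C(|u|+|d|)$, uniformly in $L$. By (19), the increment of $S$ satisfies
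$$\Delta S\ge c(u^2+d^2)-C(|u|+|d|)-C+\mu L\ge\mu L-C_1.$$
Since $S'\ge-C_0$, the bound $\Delta S\ge\mu L-C_1$ also holds for $L<1$ after increasing $C_1$.

Let $L_0:=2C_1/\mu$ and $S_1:=\max\{4,L_0^2/(2T^2)\}$. Start (18) from $\theta=0$, $q=0$ and $S_0>S_1+C_1$, and apply any input with dwell time $T$. As long as $S\ge S_1$, we have $\dot\theta\ge L_0/T$. Every completed holding interval then has phase length $L\ge L_0$ and increases $S$ by at least $\mu L/2$. Adding the current interval gives
$$S(\theta)\ge S_0-C_1+\mu\theta/2>S_1.$$
By continuity, this holds at all times. The solution lifts to (16), with an initial state that does not depend on the input. Since $\dot\theta\ge1$, we conclude that $|x(t)|\to\infty$. □

**Proof of Corollary 1.** Suppose that (a) holds. Then (2) holds for the output $\tilde y:=Q_2^Ty$ with $\nu=|Q_3|$. Along a free solution with $\tilde y\equiv0$, we have
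$$\dot V\le y^TQ_1y\le s(Ky,y)\le-c|y|^2$$
for some $c>0$. The limit set of this solution thus lies in $\{h=0\}$. It contains the origin by detectability, so $V\to0$. Assumption 1 therefore holds for $\tilde y$, and Theorem 3 gives (b). Clearly (b) implies (c).

If (a) fails, choose $d$ with $\rho:=d^TQ_1d>0$. Take the plant of Theorem 5, call its output $y_0$, drive it by the scalar input $d^TQ_2u$, and set $y:=y_0d$. Then
$$\dot V\le y_0d^TQ_2u+\rho y_0^2\le s(u,y),$$
so this plant belongs to $\mathcal P_s$. By Theorem 5(c), it violates (c). □
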